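# Instance-Optimal Active Learning of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that pays for each scalar measurement must decide how often to read each variable of a graphical model. Dasarathy, Singh, Balcan and Park read every vertex as often as its most demanding neighbor. The resulting cost is governed by the average local maximum degree $\bar d_{\max}$, and they asked whether this quantity is fundamental. We determine the optimal allocation, model by model, for approximately sparse Gaussian models with small walk-summability parameter. What is necessary and, up to logarithms, sufficient is that a weighted *harmonic mean* of the read counts around each vertex meets that vertex's demand. The optimal total cost is therefore the value of an explicit convex program. On every graph, its worst case over the edge weights is given by $\bar d_{\max}$, so the average degree does not suffice. On particular models it is polynomially smaller, and a polynomial-time algorithm attains it. We also obtain the exact exponent of the gain from active learning on power-law graphs.

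## 1 Introduction

The graph of a Gaussian graphical model is usually learned from complete samples. In a sensor network, however, each coordinate of each sample has a price. Dasarathy, Singh, Balcan and Park [1] proposed *active marginalization*, in which the learner chooses which variables to observe and pays for the total number of scalars.

Their framework keeps sampling a vertex until its own neighborhood and those of all its neighbors have been found. If resolving vertex $a$ takes $g_a$ complete samples, then vertex $v$ is read about $\max_{a\in\bar N(v)}g_a$ times, where $\bar N(v)$ is its closed neighborhood. When $g_a$ is proportional to the degree, this replaces the maximum degree $d_{\max}$ of passive bounds by $\bar d_{\max}$, the average over $v$ of the largest degree in $\bar N(v)$. They left open whether a hub really forces its neighbors to be read so often, or whether the average degree $\bar d$ is the true parameter.

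In this paper we identify the constraint that a hub imposes. Let $m_v$ be the number of reads of $v$, and let $R_{av}^2$ be the squared partial correlation, with $R_{aa}=1$. The constraint is
$$\sum_v \frac{R_{av}^2}{m_v}\lesssim\frac1{g_a}\qquad\text{for every }a. \tag{1}$$
Every adaptive algorithm obeys (1) (Theorem 1). An algorithm that we call HAT attains the cheapest solution of (1), up to logarithms, without knowing the model (Theorem 3). This has three consequences.

- On **every** graph there are edge weights for which the active cost is a fraction $\bar d_{\max}/d_{\max}$ of the passive cost, up to logarithms.
- There are equal-weight models with $\bar d_{\max}=d_{\max}$, for which the rule of [1] saves nothing, but the optimal rule saves a factor $\sqrt p$.
- On power-law graphs with maximum degree $p^\gamma$, active learning saves a factor $p^{\min(\gamma,1-\gamma)}$.

Our assumptions differ from those of [1]. We do not assume strong faithfulness, and we measure edge strength by entries of the concentration matrix, as in [4]. Theorem 1 concerns algorithms that tolerate a very small amount of non-sparsity. Theorem 2 shows that $\bar d_{\max}$ remains necessary without that requirement.

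### 1.1 Related Work

The closest work is by Scarlett and Cevher [2], who proved minimax lower bounds for active learning of degree-bounded graphs. In their Gaussian ensembles $\bar d_{\max}$ and $\bar d$ agree, so the two parameters are not separated. They asked about power-law graphs and unequal edge parameters. Vats, Nowak and Baraniuk [3] showed an active gain for graphs with two clusters.

Pavez and Ortega [7] optimize per-variable sampling probabilities for estimating a covariance matrix. Minimizing a total count under constraints of the form $\sum_v c_v/m_v\le1$ goes back to Neyman [8]. Our contribution is to show that (1) is the right such constraint for the concentration matrix, against all adaptive strategies.

We use several known tools: walk-summability [5, 6], change of measure [11], pairwise covariance estimates for incomplete data [14], and the one-step correction of Janková and van de Geer [9]. Estimating the two inputs of that correction from separate data follows Newey and Robins [10].

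## 2 Problem Statement

Let $X\sim\mathcal N(0,K^{-1})$ in $\mathbb R^p$. Its graph $G=([p],E)$ has an edge of *weight* $|K_{ab}|$ whenever $a\ne b$ and $K_{ab}\neq0$. Write $d_v$ for degrees and
$$d^v_{\max}=\max_{a\in\bar N(v)}d_a,\qquad \bar d_{\max}=\frac1p\sum_vd^v_{\max},\qquad K_{\max}=\max_vK_{vv}.$$
Let $R_{ab}=K_{ab}/\sqrt{K_{aa}K_{bb}}$, and let $P=|R-I|$ entrywise. Norms are Euclidean or operator norms unless marked. The letters $c,C$ denote positive constants.

In each step an algorithm chooses $S\subseteq[p]$, based on its past, and pays $|S|$ for a fresh sample of $X_S$. For a threshold $\theta>0$ we consider two tasks.

- **Selection:** return a subset of $E$ that contains every edge of weight at least $\theta$. If all weights are at least $\theta$, this is exact recovery.
- **Estimation:** return $\widehat K$ with $\max_{a,b}|\widehat K_{ab}-K_{ab}|\le\theta/4$. Thresholding at $\theta/2$ then solves selection.

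**Definition 1.** Let $\delta\le1/6$. An algorithm is *valid* on a class if, on each model in the class, it returns a wrong answer with probability at most $\delta$. Its *total sample complexity* (TSC) at $K$ is the least $B$ such that, with probability at least $1-\delta$ under $K$, it returns a right answer using at most $B$ scalars.

Fix a sufficiently small absolute constant $\alpha$, and then a sufficiently small constant $\theta_0\le\alpha/6$. For $\theta\le\theta_0$, let $\mathcal K$ be the class of models satisfying the following.

**(B1)** $\|P\|\le\alpha$.

**(B2)** For every $a$ there is a set $N_a^*\ni a$ with $|N_a^*|\le K_{aa}$, such that $|K_{av}|\ge\theta$ on $N_a^*$ and $\sum_{v\notin N_a^*}R_{av}^2\le\alpha\theta/K_{\max}$.

Assumption (B1) is walk-summability with a small parameter. It places no restriction on the graph. Assumption (B2) holds whenever $K_{aa}\ge1+d_a$ and all weights are at least $\theta$. It also allows some further entries of small total size.

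We call $K$ *regular* if $\|P\|\le\alpha/2$, all weights are at least $2\theta$, and $K_{vv}\ge2(1+d_v)$ for all $v$. These are exactly sparse models that lie in $\mathcal K$ with room to spare.

Our complexity measure is
$$\Gamma(K)=\min\Big\{\sum_vn_v:\ n_v>0,\ \ \sum_v\frac{R_{av}^2}{n_v}\le\frac1{K_{aa}}\ \text{ for all }a\Big\}. \tag{2}$$
The term $v=a$ shows that every feasible $n$ has $n_a\ge K_{aa}$.

### 2.1 $\Gamma$ versus $\bar d_{\max}$

Let $A_G$ be the adjacency matrix of $G$ and let $D=\mathrm{diag}(1+d_v)$. For $2\theta\le w\le\alpha$, the *equal-weight model* $K=2D-wA_G$ is regular. It is a conditional autoregression on $G$.

**Proposition 1.** *Let $G$ be any graph. Consider the regular models with graph $G$ and $K_{vv}=2(1+d_v)$.*

1. *All of them satisfy $2p(1+\bar d)\le\Gamma\le4p(1+\bar d_{\max})$.*
2. *One of them satisfies $\Gamma\ge\frac{\alpha^2}{18}\,p(1+\bar d_{\max})$.*
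3. *The equal-weight model satisfies $\Gamma\le\sum_v\big(4(1+d_v)+w^2\,d^v_{\max}/(1+d_v)\big)$.*

The allocation of [1] is thus one feasible point of (2), and some weights make it optimal. With equal weights, the burden a hub places on a neighbor is divided by that neighbor's degree. The proof is in Appendix C.

## 3 A General Lower Bound for Active Marginalization

For selection, the lower bound needs each vertex to have a hard pair.

**(B3)** For every $a$ there is $b\ne a$ with $K_{bb}\ge K_{\max}/4$ and $|K_{ab}|\le4\theta$.

This holds, for example, for two independent copies of any model.

**Theorem 1.** *Let $K$ be regular. Consider an algorithm that is valid on $\mathcal K$, either for estimation, or for selection when $K$ satisfies (B3). Let $B$ be its TSC at $K$. Let $m_v$ be the expected number of reads of $v$ under $K$, when the run is cut off before it exceeds $B$ scalars. Then, for every $a$,*
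$$\sum_v\frac{R_{av}^2}{m_v}\le\frac{C\theta^2}{K_{aa}K_{\max}\log(1/\delta)}. \tag{3}$$
*Consequently $B\ge c\,\Gamma(K)K_{\max}\theta^{-2}\log(1/\delta)$. A passive algorithm, which always takes $S=[p]$, has $B\ge c\,pK_{\max}^2\theta^{-2}\log(1/\delta)$.*

This is (1) with demand $g_a=K_{aa}K_{\max}\theta^{-2}\log(1/\delta)$. For $K_{aa}\asymp1+d_a$ the demand is proportional to the degree, as in [1].

The proof adds small multiples of one variable $X_b$ to the neighbors of $a$. This changes $K_{ab}$, yet it can be noticed only by reading the altered variables. We put the largest multiples on the neighbors that are read least often. See Appendix A.

On some graphs this alteration creates just one new edge. The bound then applies to exact recovery of exactly sparse models.

**Theorem 2.** *Let $G$ consist of disjoint copies of the complete bipartite graph $K_{2,k}$, with $k\ge2/\alpha^2$, and any number of isolated vertices. Let $K=2D-\alpha A_G$. Suppose a selection algorithm is valid on those models of $\mathcal K$ whose weights are all at least $\theta$. Then its TSC at $K$ is at least*
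$$c\,d_{\max}\,p\,\bar d_{\max}\,\theta^{-2}\log(1/\delta).$$

These graphs are planar and have average degree below 4, while $\bar d_{\max}$ can be polynomial in $p$.

## 4 The HAT Algorithm

HAT stands for Harmonic Allocation with Thresholding. It lowers a threshold in stages, and at each stage it solves (2) for its current estimate.

Given an allocation $(n_v)$, a *batch* is a fresh sequence of samples in which $v$ is observed in the first $\lceil C_0n_v\rceil$ samples. Here $C_0$ is a large constant. The batch yields an unbiased matrix $\widehat\Sigma$, whose $(u,v)$ entry averages the products over the samples containing both $u$ and $v$.

**Algorithm 1 (HAT).** Input: $\theta,\delta$.

*Initialization.* Draw $C\log(p/\delta)$ complete samples. Let $t_v$ be twice the reciprocal of the empirical variance of $X_v$, and let $T=\max_vt_v$. Multiply all later readings of $v$ by $\sqrt{t_v}$. Set $\widehat Q=I$. Let $J$ be the least integer with $0.9^J\le(\theta/T)^4$.

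For $\tau=2^i\theta/T$, where $i=\lceil\log_2(T/\theta)\rceil,\dots,1,0$:

1. Put $\lambda_{ab}=\max\{\tau,\theta/\sqrt{t_at_b}\}$, $\lambda_a=\min_b\lambda_{ab}$ and $S_a=\{v:\widehat Q_{av}\ne0\}$.
2. Choose $n$ to minimize $\sum_vn_v$, up to a factor of two, subject to
$$n_v\ge t_vT/\theta^2\ \text{ for all }v,\qquad\sum_v\widehat Q_{av}^2/n_v\le\lambda_a^2\ \text{ for all }a.$$
3. For each $a$, start from $x^a=0$ and perform $J$ updates
$$x^a\leftarrow x^a+\tfrac15\big(e_a-\widehat\Sigma x^a\big)_{S_a}.$$
Each update uses a fresh batch, shared by all $a$, and coordinates outside $S_a$ stay zero. Repeat independently to obtain vectors $y^a$.
4. With one more batch, compute $U_{ab}=x^a_b+y^b_a-(x^a)^{\!\top}\widehat\Sigma y^b$.
5. Let $Z$ be the entrywise median of $C\log(pJ/\delta)$ independent repetitions of Steps 3 and 4.
6. Set $\widehat Q_{aa}=1$. For $b\neq a$, set $\widehat Q_{ab}=Z_{ab}$ if $|Z_{ab}|\ge\lambda_{ab}/2$, and $\widehat Q_{ab}=0$ otherwise.

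Return $\widehat K_{ab}=\sqrt{t_at_b}\,Z_{ab}$, using the last stage.

**Theorem 3.** *HAT is valid on $\mathcal K$ for estimation, and hence for selection. Its TSC at any $K\in\mathcal K$ is at most*
$$C\,\Gamma(K)K_{\max}\theta^{-2}\log(p/\delta)\,\log^3(K_{\max}/\theta).$$
*Using instead the constant allocation $n_v=CT^2/\theta^2$ gives a passive algorithm, for which the same bound holds with $pK_{\max}$ in place of $\Gamma(K)$.*

Step 2 is a convex program, so the running time is polynomial.

There is no additional cost for a pilot estimate. This matters because the optimal allocation can leave the rows of hubs too inaccurate for the usual one-step analysis, which bounds the remainder by a product of two row errors. In Step 3 the two rows have independent, centered noise. The remainder is then controlled by the Frobenius norms of their covariance matrices, and the constraints in Step 2 make these small enough. Appendix B gives the proof.

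At high accuracy, neither sparsity nor weak coupling is needed, and the extra logarithms disappear.

**Proposition 2.** *Let $\mathcal K_\kappa$ contain all $K$ with $K_{vv}\ge1$ and $\kappa^{-1}I\preceq R\preceq\kappa I$, and let $\theta\le c_\kappa/p$. Some estimation algorithm valid on $\mathcal K_\kappa$ has TSC at most $C_\kappa\Gamma(K)K_{\max}\theta^{-2}\log(p/\delta)$ at every $K\in\mathcal K_\kappa$. If $K/2\in\mathcal K_{\kappa/2}$, then every such algorithm has TSC at least $c_\kappa\Gamma(K)K_{\max}\theta^{-2}\log(1/\delta)$ at $K$.*

## 5 Consequences

In this section $\delta=1/p$, algorithms are valid on $\mathcal K$, and $\widetilde\Theta$ hides powers of $\log(p/\theta)$. Combining Proposition 1 with Theorems 1 and 3 gives the following.

**Corollary 1.** *Let $G$ be any graph with at least one edge. Over the models in Proposition 1, the worst-case optimal TSC of estimation is*
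$$\widetilde\Theta\big(p\,(1+\bar d_{\max})\,d_{\max}/\theta^2\big)\ \text{ (active)},\qquad\widetilde\Theta\big(p\,d_{\max}^2/\theta^2\big)\ \text{ (passive)}.$$
*The same holds for selection on two disjoint copies of $G$.*

The next two examples use equal weights $w=2\theta$ with $\theta=\theta_0$. Selection then returns the exact graph.

**Corollary 2.**

*(a) Windmills. Take two copies of the graph in which one hub is joined to all vertices of $k$ disjoint $k$-cliques. Here $\bar d_{\max}=d_{\max}\asymp p$. The optimal TSC of selection is $\widetilde\Theta(p^{5/2})$. Any algorithm that reads a hub only together with all its neighbors needs $\Omega(p^3)$ scalars.*

*(b) Power laws. Fix $0<\gamma<1$ and put $\omega_i=(p/i)^\gamma$. Join $i$ and $j$ independently with probability $\min(1,\omega_i\omega_j/p)$, as in [12]. With probability tending to one, $\bar d=O(1)$ and the optimal TSC of selection is*
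$$\widetilde\Theta\big(p^{\max(1+\gamma,\,3\gamma)}\big)\ \text{ (active)},\qquad\widetilde\Theta\big(p^{1+2\gamma}\big)\ \text{ (passive)}.$$

The saving in (b) is largest at $\gamma=1/2$. This corresponds to the degree exponent of the Barabási–Albert graphs in the experiments of [1].

## 6 Discussion

In the class studied here, the parameter $p\,\bar d_{\max}$ of [1] can be improved to $\Gamma(K)$ and, up to logarithms, no further. No function of the graph alone can replace it.

Three questions remain. We do not know whether the factor $\log^3(K_{\max}/\theta)$ in Theorem 3 can be removed. We need $\alpha$ to be small except in the regime of Proposition 2. Finally, for algorithms that may fail on every model that is not exactly sparse, we have a matching lower bound only on the graphs of Theorem 2.

## Appendix A: Proofs of Theorems 1 and 2

Write $|\xi|^2=\sum_vK_{vv}\xi_v^2$. For a vertex $b$ and a vector $\xi$ with $|\xi|\le4\theta$, define
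$$K^\xi=(I+\xi e_b^\top)^\top K(I+\xi e_b^\top)=K+K\xi e_b^\top+e_b\xi^\top K+(\xi^\top K\xi)\,e_be_b^\top.$$
This is the concentration matrix of $X-\xi X_b/(1+\xi_b)$. Only row and column $b$ change, and $K^\xi_{ab}=K_{ab}+(K\xi)_a$ for $a\ne b$.

**Lemma 1.** *Let $K\in\mathcal K_\kappa$ and $\theta\le1/8$. For every $S$, the KL divergence between the $S$-marginals of $K$ and $K^\xi$ is at most $C_\kappa K_{bb}^{-1}\sum_{v\in S}K_{vv}\xi_v^2$.*

*Proof.* Note that $|\xi_b|\le1/2$. For any $\zeta$ with $|\zeta_b|\le1/2$, the divergence between the full models $K$ and $K^\zeta$ equals
$$\zeta_b-\log(1+\zeta_b)+\tfrac12(K^{-1})_{bb}\,\zeta^\top K\zeta\ \le\ C_\kappa|\zeta|^2/K_{bb}.$$
Take $\zeta=\xi\mathbf 1_S$ if $b\in S$, and $\zeta=\xi\mathbf 1_S/(1+\xi_b)$ otherwise. Then $K^\zeta$ and $K^\xi$ have the same $S$-marginal. Marginalization does not increase divergence. ∎

**Lemma 2.** *If $K$ is regular and $K_{bb}\ge K_{\max}/4$, then $K^\xi\in\mathcal K$.*

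*Proof.* Put $z=K\xi$. Since $\|R\|\le2$, we have $\sum_vz_v^2/K_{vv}\le C\theta^2$ and $K^\xi_{bb}=(1+O(\theta))K_{bb}$. The new matrix $P$ therefore has norm at most $(1+C\theta)(\alpha/2+C\theta)\le\alpha$. This is (B1).

For (B2), take $N_a^*=\{v\in\bar N(a):|K^\xi_{av}|\ge\theta\}$, where $\bar N(a)$ refers to the graph of $K$. Its size is at most $1+d_a\le K^\xi_{aa}$.

Every nonzero entry left out is in a position $(b,v)$ or $(v,b)$, and has magnitude at most $|z_v|$. This is clear for a non-edge of $K$. For an edge, the weight has fallen from at least $2\theta$ to below $\theta$, so $|z_v|>\theta$. Hence the sum in (B2) is at most $C\theta^2/K_{bb}\le\alpha\theta/K^\xi_{\max}$. ∎

Suppose that $K_{bb}\ge K_{\max}/4$, that the algorithm is valid for $K^\xi$, and that $K$ and $K^\xi$ have no right answer in common. Consider the event that the run returns a right answer for $K$ within $B$ scalars. It has probability at least $1-\delta$ under $K$ and at most $\delta$ under $K^\xi$. Lemmas 1 and 5 give
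$$\sum_vm_vK_{vv}\xi_v^2\ge cK_{\max}\log(1/\delta). \tag{4}$$

**Proof of Theorem 1.** For each $a$, choose a vertex $b$ and a shift $s$ as follows.

- For estimation, let $b$ maximize $K_{bb}$ and let $s=\theta$.
- For selection, take $b$ from (B3). Let $s=\theta$ if $K_{ab}=0$, and $s=-K_{ab}$ otherwise.

Then $|s|\le4\theta$. If $(K\xi)_a=s$, then $K$ and $K^\xi$ have no right answer in common. In the estimation case with $a=b$, this holds because the diagonal entry increases by at least $2\theta$.

First take $\xi=se_a/K_{aa}$. By Lemma 2 and (4),
$$m_a\ge cK_{aa}K_{\max}\theta^{-2}\log(1/\delta).$$
In particular, $m_{\min}:=\min_vm_v\ge cK_{\max}\theta^{-2}\log(1/\delta)$.

Now put $h=\sum_vK_{av}^2/(K_{vv}m_v)$. Inequality (3) says that $h\le C\theta^2/(K_{\max}\log(1/\delta))$. If $h\le1/m_{\min}$, we are done. Otherwise take
$$\xi_v=\frac{s\,K_{av}}{h\,K_{vv}m_v}.$$
Then $(K\xi)_a=s$ and $|\xi|^2\le s^2/(h\,m_{\min})\le s^2$. The left side of (4) equals $s^2/h$, which proves (3).

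By (3), the vector $C\theta^2m/(K_{\max}\log(1/\delta))$ is feasible for (2), and $B\ge\sum_vm_v$. For a passive algorithm all $m_v$ are equal, and we apply the bound on $m_a$ with $K_{aa}=K_{\max}$. ∎

**Proof of Theorem 2.** Fix one copy, with hubs $a,b$ and set $F$ of $k$ common neighbors. Take $\xi=-\frac{\theta}{\alpha k}\mathbf 1_F$. Then $|\xi|^2=6\theta^2/(\alpha^2k)\le3\theta^2$ and $K^\xi_{ab}=\theta$.

Each entry $K_{vb}=-\alpha$ with $v\in F$ becomes more negative, and no other off-diagonal entry changes. So $K^\xi$ lies in $\mathcal K$, has all weights at least $\theta$, and has exactly one more edge than $K$.

Inequality (4) gives $\sum_{v\in F}m_v\ge ck^3\theta^{-2}\log(1/\delta)$. Sum over the copies, each of which contributes $k(k+2)$ to $p\,\bar d_{\max}$. ∎

## Appendix B: Proof of Theorem 3

The constants $C$ below do not depend on $\alpha\le1/5$, on $\theta$, or on $C_0$.

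With probability at least $1-\delta/2$, every empirical variance in the initialization is within 50% of its mean. Then $K_{vv}\le t_v\le4K_{vv}$, and in particular $t_v\ge1$. We condition on this event.

The rescaled concentration matrix is $Q=\Lambda R\Lambda$, where $\Lambda$ is diagonal with entries in $[1/2,1]$. We now write $\Sigma=Q^{-1}$, so $\frac12I\preceq\Sigma\preceq5I$. Let $Q_a$ and $\widehat Q_a$ denote rows, viewed as vectors. Put
$$h(x)=\sum_v\frac{x_v^2}{n_v},\qquad\mu_a(\tau)=\tau\sqrt{t_a}+\sqrt{\alpha\theta/T}.$$

**The invariant.** We show that at the start of stage $\tau$ the following hold.

**(I1)** $|\widehat Q_{av}|\ge\lambda_{av}/2$ for $v\in S_a$.

**(I2)** There are nonnegative vectors $r_a$ with $\|r_a\|\le\min\{1,8\mu_a(\tau)\}$ such that, entrywise, $|\widehat Q_a|\le4|Q_a|+r_a$ and $|Q_a|\le4|\widehat Q_a|+r_a$.

In the first stage $1\le\tau<2$. Both statements hold there with $r_a$ equal to the off-diagonal part of $|Q_a|$.

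Assume that they hold at stage $\tau$. Since $\tau\ge\theta/T$,
$$\|r_a\|^2\theta^2/T\le C(\theta^2\tau^2+\theta^3/T^2)\le C\tau^2. \tag{5}$$

**The allocation.** Let $n^*$ solve (2), and try $n=C_1Tn^*/\theta^2$ in Step 2. Then $h(Q_a)\le4\lambda_a^2/C_1$, and (5) gives $h(r_a)\le C\lambda_a^2/C_1$. By (I2), this $n$ is feasible when $C_1$ is a large constant. A batch therefore costs at most $CC_0T\,\Gamma(K)/\theta^2$.

The constant allocation $n_v=CT^2/\theta^2$ is also feasible, because $\|\widehat Q_a\|\le C$ and $\lambda_a\ge\theta/T$. The rest of the proof uses only feasibility.

Every feasible $n$ satisfies
$$h(Q_a)\le C\lambda_a^2,\qquad\sum_{v\in S_a}n_v^{-2}\le4\lambda_a^2,\qquad|S_a|\le C\lambda_a^{-2}. \tag{6}$$
The first bound follows from (I2), (5) and $n_v\ge T/\theta^2$. For the second, use $1/n_v\le\theta^2/(t_at_v)\le4\widehat Q_{av}^2$ on $S_a$. The third follows from (I1) and $\|\widehat Q_a\|\le C$.

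**The bias.** Let $x^{a*}=\Sigma_{S_aS_a}^{-1}e_a$, padded with zeros. Define $\beta_a=x^{a*}-Q_a$ and $\Delta_{ab}=\beta_a^\top\Sigma\beta_b$.

**Lemma 3.** *We have $\|\beta_a\|\le5\|r_a\|$, $\ |\Delta_{ab}|\le C\|r_a\|\|r_b\|$ and $\|\Delta_a\|\le C\alpha\|r_a\|$.*

*Proof.* Write $S=S_a$ and $O=[p]\setminus S$. By the Schur complement formula, $\beta_a$ equals $-Q_{Oa}$ on $O$ and $-Q_{SO}Q_{OO}^{-1}Q_{Oa}$ on $S$.

Let $u_a$ be the $a$-th column of $P$, set to zero outside $O$. Expanding $R_{OO}^{-1}$ in its Neumann series gives $|\beta_a|\le(I-P)^{-1}u_a$ entrywise. By (I2), $\|u_a\|\le4\|r_a\|$. This proves the first two claims.

The matrix with columns $\beta_b$ is dominated entrywise by $(I-P)^{-1}P$. Its norm is thus at most $\alpha/(1-\alpha)$, which proves the third claim. ∎

**The noise.**

**Lemma 4.** *Let $x=x^a$ be the output of Step 3 and let $V=\mathrm{Cov}(x)$. If $C_0$ is large enough, then*
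$$\|\mathbb Ex-x^{a*}\|\le2(\theta/T)^4,\qquad\mathbb E\|x\|^2\le C,\qquad\mathbb Eh(x)\le C\lambda_a^2,$$
$$\|V\|_F\le\frac{C\lambda_a}{C_0},\qquad\|V\|\le\frac C{C_0}\Big(\frac{\theta^2}T+\lambda_a^2\Big).$$

*Proof.* Write $S=S_a$, $\lambda=\lambda_a$ and $W=I-\Sigma_{SS}/5$, so that $\|W\|\le0.9$. Let $x_j$ be the $j$-th iterate, $V_j$ its covariance, and $f_j=\|V_j\|_F$.

We have $\mathbb Ex_j=(I-W^j)x^{a*}$ and $\|x^{a*}\|\le2$, which gives the first claim. By Lemma 3, (5) and (6), $h(x^{a*})\le C\lambda^2$.

Let $N=\mathrm{diag}(n_v)_{v\in S}$. Cauchy–Schwarz and (6) give $\mathrm{tr}\,V_j\le Cf_j/\lambda$ and $\mathrm{tr}(N^{-1}V_j)\le2\lambda f_j$. Hence
$$\mathbb E\|x_j\|^2\le C(1+f_j/\lambda),\qquad\mathbb Eh(x_j)\le C(\lambda^2+0.81^j+\lambda f_j). \tag{7}$$
Each batch is fresh, so Lemma 6 gives
$$V_{j+1}\preceq WV_jW+\frac C{C_0}\Big(\mathbb E\|x_j\|^2\,N^{-1}+\mathbb Eh(x_j)\,I_S\Big). \tag{8}$$

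Take Frobenius norms in (8), using $\|N^{-1}\|_F\le2\lambda$ and $\|I_S\|_F\le C/\lambda$. This yields
$$f_{j+1}\le0.81f_j+\frac C{C_0}\big(\lambda+f_j+0.81^j/\lambda\big).$$
For large $C_0$, the total coefficient of $f_j$ is at most $0.9$. Therefore $f_j\le\frac C{C_0}(\lambda+0.9^j/\lambda)$.

Now take operator norms in (8), using $\|N^{-1}\|\le\theta^2/T$. This yields
$$\|V_{j+1}\|\le0.81\|V_j\|+\frac C{C_0}\big(\theta^2/T+\lambda^2+0.9^j/\lambda^2\big).$$
Since $0.9^J\le\lambda^4$ and $\lambda<2$, these two recursions and (7) give the remaining claims. ∎

Write $x=x^a$ and $y=y^b$. Because $\Sigma Q_a=e_a$,
$$U_{ab}-Q_{ab}=-(x-Q_a)^\top\Sigma(y-Q_b)-x^\top(\widehat\Sigma-\Sigma)y. \tag{9}$$
The objects $x$, $y$ and $\widehat\Sigma$ are independent. Let $V$ and $V'$ be the covariances of $x$ and $y$. Split each of $x-Q_a$ and $y-Q_b$ into its mean and its centered part. Lemma 6 then gives
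$$\begin{aligned}\mathbb E(U_{ab}-Q_{ab}+\Delta_{ab})^2\le{}&C\Big(\|V\|_F\|V'\|_F+\|V\|\|\beta_b\|^2+\|V'\|\|\beta_a\|^2+(\theta/T)^8\Big)\\&+\frac C{C_0}\Big(\mathbb E\|x\|^2\,\mathbb Eh(y)+\mathbb E\|y\|^2\,\mathbb Eh(x)\Big).\end{aligned}$$
We have $\tau\le\lambda_a,\lambda_b\le\lambda_{ab}$. By Lemmas 3 and 4 and (5), the right side is at most $C(C_0^{-1}+\theta^6)\lambda_{ab}^2$. For suitable $C_0$ and $\theta_0$, this is at most $\lambda_{ab}^2/256$.

By Markov's inequality, each repetition is within $\lambda_{ab}/8$ of $Q_{ab}-\Delta_{ab}$ with probability at least $3/4$. Take medians and a union bound over pairs. Except with conditional probability at most $\delta/(2J)$,
$$|Z_{ab}-Q_{ab}|\le\lambda_{ab}/8+|\Delta_{ab}|\qquad\text{for all }a,b. \tag{10}$$
There are at most $J$ stages.

**Restoring the invariant.** Step 6 ensures (I1) at the next stage. To verify (I2), we define new vectors $r'_a$. On the diagonal take $r'_{aa}=0$, which works because $Q_{aa}\in[1/4,1]$. For $b\ne a$ there are two cases.

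- *The entry is kept.* Then $\lambda_{ab}/8\le|Z_{ab}|/4$. By (10), we may take $r'_{ab}=2|\Delta_{ab}|$.
- *The entry is set to zero.* Take $r'_{ab}=|Q_{ab}|$. By (10), $|Q_{ab}|\le\frac58\lambda_{ab}+|\Delta_{ab}|$. If $b\in N_a^*$, then $\lambda_{ab}\le\tau+|Q_{ab}|$, and hence $|Q_{ab}|\le2\tau+3|\Delta_{ab}|$.

By (B2), $|N_a^*|\le t_a$, and the entries of $Q_a$ outside $N_a^*$ have norm at most $2\sqrt{\alpha\theta/T}$. Lemma 3 now gives, for small $\alpha$,
$$\|r'_a\|\le3\|\Delta_a\|+2\mu_a(\tau)\le(C\alpha+2)\mu_a(\tau)\le8\mu_a(\tau/2).$$
Also $\|r'_a\|\le2\|\Delta_a\|+\alpha\le1$. This restores (I2).

**The last stage.** Here $\tau=\theta/T$ and $\lambda_{ab}=\theta/\sqrt{t_at_b}$. Lemma 3 gives
$$|\Delta_{ab}|\le C(\theta+\alpha)\,\theta/T\le\lambda_{ab}/8.$$
So (10) yields $|\widehat K_{ab}-K_{ab}|\le\theta/4$.

The algorithm uses $O(J^2\log(pJ/\delta))$ batches, where $J=O(\log(K_{\max}/\theta))$. The cost bound follows. ∎

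## Appendix C: Remaining Proofs

**Proof of Proposition 1.**

(1) Every feasible $n$ has $n_v\ge K_{vv}$. Since $\sum_vR_{av}^2\le1+\alpha^2\le2$, the choice $n_v=2\max_{a\in\bar N(v)}K_{aa}$ is feasible.

(2) Let $f(v)$ be a vertex of largest degree in $\bar N(v)$, and let $F_a=\{v\ne a:f(v)=a\}$. Define $H_{av}=|F_a|^{-1/2}$ for $v\in F_a$, and $H_{av}=0$ otherwise. The sets $F_a$ are disjoint, so $\|H\|\le1$. Take
$$P=\tfrac\alpha6\big(D^{-1/2}A_GD^{-1/2}+H+H^\top\big),\qquad K=2D^{1/2}(I-P)D^{1/2}.$$
This model has graph $G$, satisfies $\|P\|\le\alpha/2$, and has all weights at least $\alpha/3\ge2\theta$.

The constraint at $a$ implies $\sum_{v\in F_a}1/n_v\le18|F_a|/(\alpha^2(1+d_a))$. By Cauchy–Schwarz,
$$\sum_{v\in F_a}n_v\ge\tfrac{\alpha^2}{18}\,|F_a|\,(1+d_a).$$
Sum over $a$, and use $n_v\ge2(1+d_v)$ for the vertices with $f(v)=v$.

(3) For the equal-weight model, the constraint at $a$ reads
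$$\frac{2(1+d_a)}{n_a}+\frac{w^2}2\sum_{v\sim a}\frac1{(1+d_v)n_v}\le1. \tag{11}$$
The choice $n_v=4(1+d_v)+w^2d^v_{\max}/(1+d_v)$ makes each of the two terms at most $1/2$. ∎

**Proof of Corollary 2.** In these models, (B3) holds as soon as two vertices have $K_{bb}\ge K_{\max}/4$.

(a) Proposition 1 gives $\Gamma\asymp k^3$, while $K_{\max}\asymp k^2\asymp p$. Apply Theorems 1 and 3. By (3), a hub is read $\Omega(k^4)$ times in expectation, and it has $k^2$ neighbors.

(b) Chernoff bounds give the following with probability tending to one: there are $O(p)$ edges; $d_i\le C(\omega_i+\log p)$ for all $i$; $d_{\max}\asymp p^\gamma$; and $d_1,d_2\ge d_{\max}/3$. Hence (B3) holds, and
$$\Gamma\le4p(1+\bar d_{\max})\le4\sum_a(1+d_a)^2=\widetilde O\big(p^{\max(1,2\gamma)}\big).$$

For the reverse bound, first expose the edges not incident to vertex 1. At least $p/2$ vertices then have degree bounded by a constant. Each of them is joined to vertex 1 independently with probability at least $p^{\gamma-1}$. So vertex 1 has $\Omega(p^\gamma)$ neighbors of bounded degree.

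Constraint (11) at $a=1$ and Cauchy–Schwarz give $\Gamma\ge cp^{2\gamma}$. Also $\Gamma\ge p$. Apply Theorems 1 and 3. ∎

**Proof of Proposition 2.** Constants here depend on $\kappa$. If $K/2\in\mathcal K_{\kappa/2}$ and $\theta$ is small, then every $K^\xi$ with $|\xi|\le4\theta$ lies in $\mathcal K_\kappa$. The proof of Theorem 1 therefore gives the lower bound.

For the upper bound, initialize as in HAT, scaling the $t_v$ by a constant so that $K_{vv}\le t_v\le CK_{vv}$. Then draw $C(p+\log(1/\delta))T/\theta$ complete samples. By Lemma 7, the inverse $\widehat Q$ of their sample covariance satisfies $\|\widehat Q-Q\|^2\le c\theta/T$, where $c$ can be made as small as we wish. Since $\theta\le1/p$ and $\Gamma\ge p$, this is within the budget.

Run Steps 2, 4 and 5 once, with $\tau=\theta/T$ and $x^a=y^a=\widehat Q_a$. A constant multiple of $Tn^*/\theta^2$ is feasible in Step 2, since $h(\widehat Q_a)\le2h(Q_a)+2c\theta/(T\min_vn_v)$.

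In (9), the first term is at most $Cc\,\theta/T\le\lambda_{ab}/8$. By Lemma 6, the second term has variance at most $C\lambda_{ab}^2/C_0$. The median is thus within $\lambda_{ab}/4$ of $Q_{ab}$ for all pairs. ∎

## Appendix D: Helpful Results

**Lemma 5** ([11, Lemma 1], with subsets as arms). *Let an adaptive algorithm sample the subset $S$ an expected $\nu_S$ times under $K$ before stopping. Let $\mathrm{KL}_S$ be the divergence between the $S$-marginals of $K$ and $K'$. If some event determined by the run has probability at least $1-\delta$ under $K$ and at most $\delta\le1/6$ under $K'$, then*
$$\sum_S\nu_S\,\mathrm{KL}_S\ge\log\frac1{2.4\,\delta}\ge\frac12\log\frac1\delta.$$

**Lemma 6.** *For one batch and fixed vectors $x,y$,*
$$\mathrm{Var}(x^\top\widehat\Sigma y)\le\frac{2\|\Sigma\|^2}{C_0}\big(\|x\|^2h(y)+\|y\|^2h(x)\big).$$

*Proof.* Let $n_{uv}=\min\{\lceil C_0n_u\rceil,\lceil C_0n_v\rceil\}$, and let $Y_1,Y_2,\dots$ be the underlying samples. Then $x^\top\widehat\Sigma y=\sum_iY_i^\top M_iY_i$, where $(M_i)_{uv}=x_uy_v\mathbf 1\{i\le n_{uv}\}/n_{uv}$.

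A Gaussian quadratic form satisfies $\mathrm{Var}(Y^\top MY)\le2\|\Sigma\|^2\|M\|_F^2$. Finally,
$$\sum_i\|M_i\|_F^2=\sum_{u,v}\frac{x_u^2y_v^2}{n_{uv}}\le\frac1{C_0}\sum_{u,v}x_u^2y_v^2\Big(\frac1{n_u}+\frac1{n_v}\Big).\qquad∎$$

**Lemma 7** ([13, Section 4.7]). *Given $n\ge p+\log(1/\delta)$ complete samples from $\mathcal N(0,\Sigma)$, with probability at least $1-\delta$ the sample covariance is within $C\|\Sigma\|\sqrt{(p+\log(1/\delta))/n}$ of $\Sigma$ in operator norm.*
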